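\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\I}[1]{\mathbb{I}\left[#1\right]}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\title{Confidence Bands for True Individual Survival Curves under Proportional Hazards with an Arbitrary Bounded Risk Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when a band built from a black-box survival model can cover a patient's true survival curve. We assume proportional hazards on a finite window, a known bound on the hazard ratios, and non-informative censoring modeled with known accuracy. The baseline hazard is unknown, and risk may depend on the covariates in any way. We prove that the survival curves of two groups identify the baseline and the distribution of individual risks, up to scale, whenever these curves satisfy no polynomial relation. Hidden risk need not be independent of the covariates. This leads to finite-sample valid bands which, under that condition and with a consistent censoring model, converge to the within-group quantiles of the true curves when these are unique. For nonatomic covariates, known censoring, and a risk function strictly inside the bound, valid bands can shrink to zero width if and only if the risks are not all integer multiples of one number. If, moreover, the risks have a density and the black box is polynomially accurate, the optimal width at a fixed miscoverage level $\alpha\le 1/4$ is of order $\sqrt{\log(1/\alpha)\log\log n/\log n}$. In the corresponding proportional odds and additive hazards models, valid bands cannot shrink.
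\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

A survival model assigns a curve to each patient, and its user would like to know how far that curve may be from the truth. \citet{sesia2025bands} construct bands around the curves of any black-box model using right-censored data. Their bands are calibrated for screening: the aim is that, among patients whose band lies above 80\% at one year, at least 80\% survive the year on average. They point out that these are not confidence bands for the true individual curves, a goal they set aside because it requires further assumptions.

The obstacle was identified by \citet{barber2020}. Suppose 80\% of a group survive one year. Each member may have an 80\% chance, or four in five may be safe while the others are certain to die. If the covariates separate these two types in a sufficiently irregular way, no sample can tell the explanations apart. A distribution-free interval must allow for both, so its width cannot tend to zero.

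The usual remedy is to assume that risk is a linear or smooth function of the covariates, which is what the user of a black box hopes to avoid. Survival data offer another option, because one can instead restrict how risk varies over \emph{time}. The standard restriction is proportional hazards, which underlies both Cox regression \citep{cox1972} and its neural versions \citep{katzman2018}. This paper asks whether that restriction is enough.

Classical theory gives little reason for optimism. A risk function too irregular to learn acts like an unobserved frailty whose distribution changes freely from one group of patients to another. With one event per patient, the standard identification theorems require the frailty to be independent of the covariates \citep{elbers1982,heckman1984}.

\subsection{Preview of Our Contributions}

We show that proportional hazards is typically enough if the hazard ratios are bounded, and we determine the price. Throughout, the bound is known, censoring is non-informative, and the error of the censoring model has a known bound. There are three main findings.

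First, \emph{identification does not need independence}. Take two groups of patients, for example those that a black box ranks as low and high risk. If their survival curves satisfy no polynomial relation, which is the generic case, they determine the baseline hazard and the distribution of true risks in every group, up to scale (Theorem~\ref{thm:ident}). We construct bands that cover a new patient's whole true curve with probability $1-\alpha$ in finite samples (Theorem~\ref{thm:valid}). Under the same condition, with a consistent censoring model and unique quantiles, they converge to the bands of an oracle that observes the true curves in each group (Theorem~\ref{thm:oracle}). The black box need not be accurate.

Second, \emph{whether the bands can shrink to zero width is a matter of arithmetic}. For nonatomic covariates, known censoring, $\alpha<1/2$, and a risk function strictly inside the bound, they can if and only if the risks are not all integer multiples of one number (Corollary~\ref{cor:iff}). For a population with two risk levels, a hazard ratio of $\sqrt2$ permits shrinking bands and a ratio of $2$ does not.

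Third, \emph{certification is exponentially expensive}. In that setting, if the risks have a density and the black box converges at any polynomial rate, the optimal width for $\alpha\le1/4$ and large $n$ is of order
\begin{equation}\label{eq:rate}
w_n(\alpha):=\min\left\{1,\sqrt{\frac{\log(1/\alpha)\,\log\log n}{\log n}}\right\}
\end{equation}
(Theorems~\ref{thm:upper} and~\ref{thm:lower}). The lower bound holds even if the black box is exactly right. We also show that shrinking bands can become impossible if the bound on the hazard ratios or the information about censoring is removed, or if proportional hazards is replaced by another classical model (Proposition~\ref{prop:others}).

\subsection{Related Work}

Conformal methods for censored data provide predictive bounds for event times \citep{candes2023,gui2024} and control the event rate among selected patients \citep{sesia2025bands,sesia2025selection}. \citet{jain2026} recalibrate the curves of deep Cox models. None of these guarantees concerns the distance to a patient's true curve. Asymptotic inference for that curve is available with a linear predictor \citep{lin1994} or under smoothness conditions \citep{benarie2025}. Without such conditions, stronger distribution-free guarantees have been obtained from repeated covariate values or repeated outcomes \citep{lee2021,lee2023}. We use neither.

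Theorem~\ref{thm:ident} is closest to the work of \citet{elbers1982}, who identify the mixed proportional hazards model when the frailty has finite mean and is independent of the covariates. \citet{honore1993} removes independence by using several events per individual. We remove it with a single event, at the cost of bounded support and a generic condition. Unbounded frailties can preserve proportional hazards exactly \citep{hougaard1986,aalen2002}, and Proposition~\ref{prop:others}(a) uses such an example.

Several of our tools are borrowed. Optimizing over a confidence set for a mixing distribution is familiar in empirical Bayes inference \citep{ignatiadis2022}, and we handle censoring by inverse probability weighting \citep{robins1992}. Factoring entire functions through a common Riemann surface follows the spirit of \citet{eremenko1996}. The link between zero-free transforms and Gaussian behavior is classical; see \citet{michelen2019}. Our lower bounds combine the randomization argument of \citet{barber2020} with moment matching by Gauss quadrature, as in \citet{wu2020}.

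\section{Methods}

\subsection{Problem Setup and Assumptions}

Individual $i$ has covariates $X_i\in\mathbb{R}^d$, an unobserved relative risk $Z_i$, an event time $T_i>0$, and a censoring time $C_i>0$. For $i\in[n]$ we observe $X_i$, $\tilde T_i:=\min(T_i,C_i)$, and $\I{T_i<C_i}$. For a test individual we observe only $X_{n+1}$. We are given a survival model $\hat S_T(t\mid x)\in[0,1]$ and an estimate $\hat S_C(t\mid x)$ of $S_C(t\mid x):=\P[C>t\mid X=x]$.

Fix a horizon $\tau>0$. A \emph{baseline} is a continuous nondecreasing function $\Lambda$ on $[0,\tau]$ with $\Lambda(0)=0<\Lambda(\tau)$. Our assumptions are the following.

\begin{enumerate}[label=\textit{(A\arabic*)}]
\item\label{a:iid} The calibration and test individuals are i.i.d. The two models are trained on independent data and treated as fixed.
\item\label{a:ph} For a known $B>1$ and an unknown baseline $\Lambda$, we have $Z_i\in[1,B]$ and
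\[
S_i(t):=\P[T_i>t\mid X_i,Z_i]=e^{-\Lambda(t)Z_i},\qquad t\in[0,\tau].
\]
\item\label{a:cens} $T$ and $C$ are independent given $X$. On $[0,\tau]$, the function $\hat S_C(\cdot\mid x)$ is nonincreasing and right-continuous, with values in $[\omega,1]$ for a known $\omega>0$. For a known $\Delta\ge0$,
\[
\sup_{t\le\tau}\E\left|S_C(t\mid X)/\hat S_C(t\mid X)-1\right|\le\Delta .
\]
\end{enumerate}

The joint law of $(X,Z)$ is otherwise unrestricted. If $Z=r(X)$ for a measurable function $r$, then $S_i(t)=\P[T_i>t\mid X_i]$ is the curve that $\hat S_T$ estimates. We also allow $Z$ to depend on unmeasured variables. Known censoring corresponds to $\Delta=0$.

A band $[\hat L,\hat U]$ is \emph{valid} if, for every law satisfying these assumptions,
\begin{equation}\label{eq:valid}
\P\left[\hat L(t;X_{n+1})\le S_{n+1}(t)\le\hat U(t;X_{n+1})\ \text{ for all }t\in[0,\tau]\right]\ge1-\alpha .
\end{equation}
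The probability is over the calibration data and the test individual. We write $\hat W(t):=\hat U(t;X_{n+1})-\hat L(t;X_{n+1})$ for the width.

\subsection{Preliminaries: Hidden Heterogeneity}

We first recall what validity over all functions of the covariates implies. Suppose that for each $(x,v)\in\mathbb{R}^d\times[0,1]$ we specify, measurably, a law of $(T,C)$ with survival curve $S(t\mid x,v)$. Setting $v=v(x)$ gives a law $P_{v(\cdot)}$. Drawing an independent uniform $V_i$ for each individual gives a \emph{mixture} $\tilde P$. The next statement adapts Lemma~1 of \citet{barber2020}. All proofs are in Appendix~\ref{app:proofs}.

\begin{proposition}[after \citealp{barber2020}]\label{prop:mix}
Let $X$ be nonatomic and fix $t$. Suppose a band covers the true value at $t$ with probability at least $1-\alpha$ under $P_{v(\cdot)}$, for every measurable $v(\cdot)$ with finitely many values. Then, under $\tilde P$, it covers $S(t\mid X_{n+1},V_{n+1})$ with probability at least $1-\alpha$.

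Suppose also that $\alpha<1/2$ and that the band has coverage at least $1-\alpha$ at $t$ under a law $P$ with curves $S(t\mid x)$. If the observed data have the same law under $P$ and $\tilde P$, and $S(t\mid X,V)\ne S(t\mid X)$ almost surely, then $\E_P\hat W(t)\ge c$, where $c>0$ depends on neither $n$ nor the band.
\end{proposition}

Narrow bands therefore require the data to rule out such mixtures.

\subsection{Identifying the Distribution of Individual Risks}

For a probability law $\mu$, let $L_\mu(\theta):=\int e^{-\theta z}\mu(dz)$. A group of patients whose risks have law $\mu$ has survival curve $L_\mu\circ\Lambda$. One such curve says nothing about $\mu$, because any change in $\mu$ can be absorbed by $\Lambda$. Two curves behave very differently. Call two functions \emph{algebraically independent} if no nonzero polynomial in them vanishes identically.

\begin{theorem}\label{thm:ident}
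Let $\Lambda,\tilde\Lambda$ be baselines, and let $\mu_k,\tilde\mu_k$, for $k\in[K]$, be probability laws with compact support in $(0,\infty)$. Suppose
\[
\bar S_k:=L_{\mu_k}\circ\Lambda=L_{\tilde\mu_k}\circ\tilde\Lambda\quad\text{on }[0,\tau],\qquad k\in[K].
\]
If two of the curves $\bar S_k$ are algebraically independent, then there is $c>0$ such that $\tilde\Lambda=c\Lambda$ and, for every $k$, $\tilde\mu_k$ is the image of $\mu_k$ under $z\mapsto z/c$.
\end{theorem}

The scale $c$ cancels in $e^{-\Lambda(t)Z}$, so the distribution of the true curves in each group is identified exactly. The condition involves only observable curves, and it holds generically.

\begin{proposition}\label{prop:generic}
The curves $L_{\mu_1}\circ\Lambda$ and $L_{\mu_2}\circ\Lambda$ are algebraically independent whenever the largest support points of $\mu_1$ and $\mu_2$ have an irrational ratio. The pairs of laws on $[1,B]$ that give algebraically independent curves form a dense $G_\delta$ set in the weak topology.
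\end{proposition}

Some condition is necessary. If the risk is a bounded positive variable $Y$ in one group, and the sum of two independent copies of $Y$ in the other, then $\bar S_2=\bar S_1^2$ whatever the law of $Y$.

\subsection{Confidence Bands for True Individual Survival Curves}

Partition the covariate space into groups $D_1,\dots,D_K$ without using the calibration data, for example by binning $\hat S_T(\tau\mid x)$. We estimate $\P[X\in D_k,T>t]$ by
\begin{equation}\label{eq:Y}
\hat Y_k(t):=\frac1n\sum_{i=1}^n\frac{\I{X_i\in D_k,\ \tilde T_i>t}}{\hat S_C(t\mid X_i)},
\end{equation}
and we set
\begin{equation}\label{eq:tuning}
\beta:=\frac{\alpha}{2n},\qquad\alpha':=\alpha-\beta,\qquad\delta:=\Delta+\frac2\omega\sqrt{\frac{\log(6K/\beta)}{n}} .
\end{equation}
A \emph{candidate} consists of a baseline $\Lambda'$, a probability vector $(\pi_k')$, and laws $\mu'_1,\dots,\mu_K'$ on $[1,B]$. Let $\mathcal C$ be the set of candidates with
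\begin{equation}\label{eq:C}
\max_{k\in[K]}\ \sup_{t\le\tau}\left|\pi'_kL_{\mu'_k}(\Lambda'(t))-\hat Y_k(t)\right|\le\delta .
\end{equation}
Write $Q_\mu(u):=\inf\{z:\mu([1,z])\ge u\}$. For $x\in D_k$, the band is
\begin{equation}\label{eq:band}
\hat L(t;x):=\inf_{\mathcal C}e^{-\Lambda'(t)Q_{\mu_k'}(1-\alpha'/2)},\qquad
\hat U(t;x):=\sup_{\mathcal C}e^{-\Lambda'(t)Q_{\mu_k'}(\alpha'/2)} .
\end{equation}
Algorithm~\ref{alg} collects these steps.

\begin{algorithm}[htb]
\caption{Confidence Bands for True Individual Survival Curves}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Calibration data; groups $D_1,\dots,D_K$; censoring model $\hat S_C$; constants $B,\omega,\Delta$; level $\alpha\in(0,1)$; test covariates $x$.
\STATE Compute the weighted curves $\hat Y_k$ in~\eqref{eq:Y} and the constants in~\eqref{eq:tuning}.
\STATE Form the set $\mathcal C$ of candidates satisfying~\eqref{eq:C}.
\ENSURE The band~\eqref{eq:band} for the group containing $x$, or $[0,1]$ if $\mathcal C$ is empty.
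\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantees}

Validity requires nothing of the survival model.

\begin{theorem}\label{thm:valid}
Under \ref{a:iid}--\ref{a:cens}, Algorithm~\ref{alg} satisfies~\eqref{eq:valid} for every $n$ and every partition.
\end{theorem}

In the limits below, the population, $B$, and $\omega$ are fixed, while the fitted models and $\Delta$ may change with $n$. Let $\pi_k:=\P[X\in D_k]$, let $\mu_k$ be the law of $Z$ given $X\in D_k$, and let $\bar S_k(t):=\P[T>t\mid X\in D_k]$. An oracle that observed the true curves of unlimited numbers of patients could report their quantiles in each group,
\[
L_k^*(t):=e^{-\Lambda(t)Q_{\mu_k}(1-\alpha/2)},\qquad U_k^*(t):=e^{-\Lambda(t)Q_{\mu_k}(\alpha/2)} .
\]
Algorithm~\ref{alg} recovers this band from one censored event time per patient.

\begin{theorem}\label{thm:oracle}
Assume \ref{a:iid}--\ref{a:cens}, with $\Delta\to0$ as $n\to\infty$. Fix $\alpha$ and a partition with all $\pi_k>0$, and suppose two of the curves $\bar S_k$ are algebraically independent. If the $\alpha/2$ and $1-\alpha/2$ quantiles of $\mu_k$ are unique, then for $x\in D_k$,
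\[
\sup_{t\le\tau}\left\{|\hat L(t;x)-L_k^*(t)|+|\hat U(t;x)-U_k^*(t)|\right\}\longrightarrow0\quad\text{in probability.}
\]
\end{theorem}

If the black box is accurate, finer groups can drive the width to zero. Say that $Z$ is \emph{lattice} if $Z\in\{v,2v,3v,\dots\}$ almost surely for some $v>0$. Say that $Z$ is \emph{Diophantine} if, for an independent copy $Z'$ and some integer $s\ge1$,
\begin{equation}\label{eq:dioph}
\P\left[\dist(qZ'/Z,\mathbb Z)\ge q^{-s}/s\ \text{ for all integers }q\ge1\right]>0 .
\end{equation}
Lebesgue-almost every number satisfies these inequalities for some $s$. Hence $Z$ is Diophantine whenever its law has a nonzero absolutely continuous part.

\begin{theorem}\label{thm:upper}
Assume \ref{a:iid}--\ref{a:cens}. Let $e_n:=\E|\hat S_T(\tau\mid X_1)-S_1(\tau)|$ and $\zeta:=\Delta+n^{-1/3}$. Run Algorithm~\ref{alg} with groups obtained by binning $\hat S_T(\tau\mid x)$ into $K=\lceil\zeta^{-1/4}\rceil$ equal subintervals of $[0,1]$.
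\begin{enumerate}[label=(\roman*)]
\item If $Z$ is not lattice and $e_n+\Delta\to0$, then $\E\sup_{t\le\tau}\hat W(t)\to0$ for each fixed $\alpha$.
\item If $Z$ is Diophantine and $e_n+\Delta\le n^{-a}$ for some $a>0$, then
\[
\E\sup_{t\le\tau}\hat W(t)\le C\,w_n(\alpha)\qquad\text{for all }n\ge n_0\text{ and }\alpha\le1/4,
\]
where $C$ and $n_0$ depend only on the population, $B$, $\omega$, and $a$.
\end{enumerate}
\end{theorem}

The proof counts complex zeros. If two groups appear to have hazard ratio $\rho$, then every candidate satisfies $L_{\mu_2'}\approx L_{\mu_1'}^{\,\rho}$ on a real interval. We show that the numbers of zeros of these two transforms, in a disc of radius $R\asymp\log n/\log\log n$, must then be almost in the ratio $\rho$. If $\rho$ is not close to a fraction with small denominator, both numbers vanish. Finally, a bounded variable whose Laplace transform has no zeros in that disc is sub-Gaussian with variance proxy $O(1/R)$.

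\subsection{Extension: Screening by True Survival Probabilities}

\citet{sesia2025bands} evaluate screening rules empirically by their precision relative to an oracle that knows the true curves. The set $\mathcal C$ allows us to control this quantity. For a union of groups indexed by $\mathcal K\subseteq[K]$, let
\[
\hat\Phi(t,p,\mathcal K):=\sup_{\mathcal C}\frac{\sum_{k\in\mathcal K}\pi_k'\,\mu_k'\{z:e^{-\Lambda'(t)z}\le p\}}{\sum_{k\in\mathcal K}\pi'_k},
\]
with $0/0:=0$, and with $\hat\Phi:=1$ if $\mathcal C$ is empty.

\begin{proposition}\label{prop:screen}
Assume \ref{a:iid}--\ref{a:cens}. Choose $t\le\tau$, $p$, and $\mathcal K$ in any way from the calibration data. If $\hat\Phi(t,p,\mathcal K)\le\alpha'$, flag all test individuals in the groups $\mathcal K$; otherwise flag nobody. For any number of test individuals, the false discovery rate for the hypotheses $S_{n+j}(t)\le p$ is at most $\alpha$.
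\end{proposition}

\section{Limits of Inference for Individual Curves}

\subsection{Setup}\label{sec:lower-setup}

Fix a population $P$ with nonatomic $X$ and with $Z=r(X)$, where $r$ takes values in $[1+\gamma,B-\gamma]$ for some $\gamma>0$. Censoring is non-informative and has a known law. Unless stated otherwise, $P$ satisfies \ref{a:ph}. Fix $t\in(0,\tau]$ with $\Lambda(t)>0$.

We consider any band computed from $n$ observations and $X_{n+1}$. It may be randomized, and it may be tailored to $P$; in particular, it may use the true curves of $P$ as its black box. We require coverage $1-\alpha$ only at the single time $t$, and only under laws with the same covariate and censoring distributions as $P$ that follow the model on $[0,\tau]$ with some baseline and some measurable risk function into $[1,B]$. Call such a band \emph{weakly valid}.

\subsection{Results}

\begin{theorem}\label{thm:lower}
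In the setting of Section~\ref{sec:lower-setup}, every weakly valid band satisfies the following.
\begin{enumerate}[label=(\roman*)]
\item If $Z$ is lattice and $\alpha<1/2$, then $\E_P\hat W(t)\ge c(P,B,t,\alpha)>0$ for all $n$.
\item For any law of $Z$, there are $c>0$ and $n_0$, depending only on $P$, $B$, and $t$, such that $\E_P\hat W(t)\ge c\,w_n(\alpha)$ for all $n\ge n_0$ and $\alpha\le1/4$.
\end{enumerate}
\end{theorem}

Part (ii) matches Theorem~\ref{thm:upper}(ii) in both $n$ and $\alpha$. When both apply, a width $w$ at a fixed level takes a sample with $\log n\asymp w^{-2}\log(1/w)$. Part (i) completes a dichotomy.

\begin{corollary}\label{cor:iff}
In the setting of Section~\ref{sec:lower-setup}, let $\alpha<1/2$ and $S_C(\tau\mid x)\ge\omega$. There are valid bands with $\E_P\sup_{t\le\tau}\hat W(t)\to0$ if and only if $Z$ is not lattice.
\end{corollary}

The positive results depend on each part of the model.

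\begin{proposition}\label{prop:others}
Let $\alpha<1/2$, and modify the setting of Section~\ref{sec:lower-setup} in any one of the following ways. Then $\E_P\hat W(t)$ is bounded away from zero, uniformly over $n$ and over weakly valid bands, whether or not $Z$ is lattice.
\begin{enumerate}[label=(\alph*)]
\item Coverage is required for all risk functions into $[1,\infty)$.
\item Coverage is required for all non-informative censoring laws, and $S_C(u\mid x)=e^{-\Lambda(u)}$ on $[0,\tau]$ under $P$.
\item The model is proportional odds: $\P[T>u\mid X]=1/\{1+\Lambda(u)r(X)\}$.
\item The model is additive hazards: $\P[T>u\mid X]=\exp\{-\Lambda(u)-u\,r(X)\}$.
\item The model is accelerated failure time, $\P[T>u\mid X]=\exp\{-\Lambda(u\,r(X))\}$ with a baseline on $[0,B\tau]$, and $\Lambda(u)=u$ under $P$.
\end{enumerate}
\end{proposition}

\section{Discussion}

Under proportional hazards with bounded hazard ratios, and with adequate information about censoring, one event time per patient typically reveals how the true curves are distributed around a black-box prediction. The rate~\eqref{eq:rate} shows that this information accumulates very slowly, which supports the use of predictive guarantees at realistic sample sizes.

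The cost comes from the unknown baseline. Suppose $\Lambda$ and the censoring law are known, and $\Lambda(t')=2\Lambda(t)$ for some $t'\le\tau$. Then $S_i(t)^2=S_i(t')$, so the mean squared error of $\hat S:=\hat S_T(t\mid X)$ equals $\E[\I{T>t'}-2\hat S\,\I{T>t}+\hat S^2]$. This can be estimated at rate $n^{-1/2}$, and Markov's inequality gives intervals whose width is of the order of the root mean squared error plus $n^{-1/4}$.

Our results have several limitations. They assume exact proportional hazards and known values of $B$ and $\Delta$. The optimization in~\eqref{eq:band} is not convex, and we have neither an efficient implementation nor numerical experiments. Theorem~\ref{thm:oracle} comes with no rate, and Theorems~\ref{thm:upper} and~\ref{thm:lower} match only up to constants. It would be interesting to find that rate, and to characterize the other transformation models for which Theorem~\ref{thm:ident} holds.

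\appendix
\section{Mathematical Proofs}\label{app:proofs}

The proofs use three lemmas on Laplace transforms, which are stated and proved in Section~\ref{app:aux}.

\subsection{Proof of Proposition~\ref{prop:mix}}

\begin{proof}
Since $X$ is nonatomic, we can split $\mathbb{R}^d$ into $M$ sets of probability $1/M$. Draw one independent uniform variable for each set, and let $v(x)$ be the variable of the set containing $x$. Coverage holds for every realization of $v(\cdot)$, and hence on average. Given covariates $X_1,\dots,X_{n+1}$ lying in distinct sets, the values $v(X_i)$ are independent and uniform. The averaged joint law is therefore within $(n+1)^2/M$ in total variation of that under $\tilde P$. Letting $M\to\infty$ proves the first claim.

For the second claim, under $\tilde P$ the band contains both $S(t\mid X_{n+1})$ and $S(t\mid X_{n+1},V_{n+1})$ with probability at least $1-2\alpha$. Choose $c'>0$ so that these two numbers differ by less than $c'$ with probability at most $(1-2\alpha)/2$. The width has the same law under $P$ and $\tilde P$, so $\E_P\hat W(t)\ge c'(1-2\alpha)/2$.
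\end{proof}

\subsection{Proofs of Theorem~\ref{thm:ident} and Proposition~\ref{prop:generic}}

\begin{proof}[Proof of Theorem~\ref{thm:ident}]
Let $\bar S_1,\bar S_2$ be algebraically independent. Write $L_k:=L_{\mu_k}$ and $\tilde L_k:=L_{\tilde\mu_k}$, and let $F:=(L_1,L_2)$ and $\tilde F:=(\tilde L_1,\tilde L_2)$. These are entire maps from $\C$ to $\C^2$.

\paragraph{Step 1: The two maps trace the same arc.}
On the real line, $L_1$ and $\tilde L_1$ are bijections onto $(0,\infty)$ with negative derivative. Thus $\varphi:=\tilde L_1^{-1}\circ L_1$ is real analytic on $\mathbb{R}$, with $\varphi(0)=0$, $\varphi'>0$, and $\tilde\Lambda=\varphi\circ\Lambda$. Since $\Lambda$ takes every value in $[0,\Lambda(\tau)]$,
\begin{equation}\label{eq:arc}
L_k=\tilde L_k\circ\varphi\quad\text{on }[0,\Lambda(\tau)],\qquad k\in[K].
\end{equation}
By the identity theorem, $F=\tilde F\circ\varphi$ on a complex neighborhood of $0$ on which $\varphi$ is biholomorphic.

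\paragraph{Step 2: Both maps factor through one Riemann surface.}
A \emph{branch} is a germ at $0$ of an injective holomorphic map $\chi$ into $\C^2$ with nonconstant first coordinate, taken up to biholomorphic changes of parameter that fix $0$. With the charts $s\mapsto[\chi(s+\cdot)]$, each connected component of the set of branches is a Riemann surface. This is Weierstrass's analytic configuration, with its poles removed \citep[Chapter~I]{weyl1964}. The center map $[\chi]\mapsto\chi(0)$ is holomorphic.

The map $F$ lifts holomorphically to this space. Indeed, near any $\theta_0$, choose a local coordinate $u$ in which $L_1=L_1(\theta_0)+u^m$, and write $L_2=\sum_ja_ju^j$. Let $\ell$ be the greatest common divisor of $m$ and all $j\ge1$ with $a_j\ne0$. Then $F=\chi(u^\ell)$, where
\[
\chi(s):=\Big(L_1(\theta_0)+s^{m/\ell},\ \sum_{j:\,a_j\neq 0}a_js^{j/\ell}\Big).
\]
If $\chi$ were not injective near $0$, it would be invariant under a nontrivial $(m/\ell)$-th root of unity, contrary to the choice of $\ell$. So $F$ traces a unique branch at each point, and in the chart of $\chi$ the resulting lift is the holomorphic map $u^\ell$.

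The same applies to $\tilde F$. By Step~1, the lift of $F$ equals the lift of $\tilde F$ composed with $\varphi$ near $0$. Both lifts therefore map into one component $\Sigma$. This surface carries a nonconstant holomorphic function, so it is not compact. It receives a nonconstant holomorphic map from $\C$, so by Liouville's theorem its universal cover is not the disc. By the uniformization theorem, its universal cover is $\C$.

Lift both maps to this cover, sending $0$ to the same point, which we take as the origin. We obtain entire functions $g,\tilde g$ vanishing at $0$. Composing the covering map with the center map gives entire functions $f_1,f_2$ such that
\[
L_k=f_k\circ g,\qquad\tilde L_k=f_k\circ\tilde g\qquad(k=1,2).
\]
By uniqueness of lifts, $g=\tilde g\circ\varphi$ near $0$.

\paragraph{Step 3: The change of time is linear.}
Any two polynomials in one variable are algebraically dependent. If $f_1$ and $f_2$ were both polynomials, then $\bar S_1$ and $\bar S_2$ would be dependent too. So some $f_k$ is transcendental. Lemma~\ref{lem:prime}, applied to $L_k$ and to $\tilde L_k$, shows that $g$ and $\tilde g$ are linear. Hence $\varphi(\theta)=c\theta$ near $0$, with $c>0$, and then on all of $\mathbb{R}$ by analyticity. The theorem follows from~\eqref{eq:arc} and the uniqueness of Laplace transforms.
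\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
By the identity theorem, the two curves are algebraically independent if and only if the entire functions $L_{\mu_1},L_{\mu_2}$ are. Let $b_k$ be the largest support point of $\mu_k$. As $y\to\infty$,
\[
y^{-1}\log\{L_{\mu_1}(-y)^iL_{\mu_2}(-y)^j\}\to ib_1+jb_2 .
\]
If $b_2/b_1$ is irrational, these rates are distinct. One monomial then dominates in any nonzero polynomial, which proves the first claim.

The pairs that satisfy a relation of degree at most $m$ form a closed set, since the coefficients can be normalized to a compact sphere. The independent pairs therefore form a $G_\delta$ set. For density, suppose $L_{\mu_2}$ is algebraic over the field $\C(L_{\mu_1})$, and pick $z\in[1,B]$ with $z/b_1$ irrational. By the first claim, $e^{-\theta z}$ is transcendental over this field. So is $(1-\epsilon)L_{\mu_2}(\theta)+\epsilon e^{-\theta z}$ for every $\epsilon\in(0,1]$.
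\end{proof}

\subsection{Proofs of Theorems~\ref{thm:valid} and~\ref{thm:oracle} and Proposition~\ref{prop:screen}}

Let $\mathcal E$ be the event that the true candidate $(\Lambda,(\pi_k),(\mu_k))$ belongs to $\mathcal C$, with $\mu_k$ arbitrary if $\pi_k=0$.

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
Let $H_1,\dots,H_n$ be i.i.d.\ nondecreasing right-continuous functions from $[0,\tau]$ to $[0,1]$. Put $D:=\sup_t|n^{-1}\sum_iH_i(t)-\E H_1(t)|$. With independent uniform variables $U_i$, define $V_i:=\inf\{t:H_i(t)\ge U_i\}$, where $\inf\emptyset:=\tau+1$. Then $H_i(t)=\P[V_i\le t\mid H_i]$.

The Kolmogorov--Smirnov distance $D'$ of the $V_i$ satisfies $\P[D'>u]\le2e^{-2nu^2}$ \citep{massart1990}, and integration gives $\E e^{nD'^2}\le3$. By the conditional Jensen inequality, $\E e^{nD^2}\le3$. Hence $\P[D>u]\le3e^{-nu^2}$.

Each summand of $\omega\hat Y_k$ is the difference of two such functions, because
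\[
\frac{\I{\tilde T>t}}{\hat S_C(t\mid X)}=\frac1{\hat S_C(t\wedge\tilde T\mid X)}-\frac{\I{\tilde T\le t}}{\hat S_C(\tau\wedge\tilde T\mid X)} .
\]
By \ref{a:cens}, $|\E\hat Y_k(t)-\pi_k\bar S_k(t)|\le\Delta$, and by \ref{a:ph}, $\bar S_k=L_{\mu_k}\circ\Lambda$. A union bound over $2K$ processes gives $\P[\mathcal E]\ge1-\beta$.

On $\mathcal E$, the band covers the whole curve whenever $Z_{n+1}$ lies between the $\alpha'/2$ and $1-\alpha'/2$ quantiles of its group. This has probability at least $1-\alpha'$, and $\alpha'+\beta=\alpha$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:screen}]
Condition on the calibration data and on the set of flagged indices. Each flagged individual is a false discovery with probability $\P[S_{n+1}(t)\le p\mid X_{n+1}\in\bigcup_{k\in\mathcal K}D_k]$, evaluated at the chosen $(t,p,\mathcal K)$. On $\mathcal E$ this is at most $\hat\Phi\le\alpha'$. The false discovery rate is therefore at most $\alpha'+\beta$.
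\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
We have $\P[\mathcal E]\to1$ and $\delta\to0$. On $\mathcal E$, the set $\mathcal C$ is nonempty and each of its members satisfies
\begin{equation}\label{eq:near}
\max_k\sup_{t\le\tau}\left|\pi_k'L_{\mu_k'}(\Lambda'(t))-\pi_k\bar S_k(t)\right|\le2\delta .
\end{equation}
It suffices to show that every sequence of candidates satisfying~\eqref{eq:near} with $n\to\infty$ has a subsequence whose two curves in~\eqref{eq:band} converge uniformly to $L_k^*$ and $U_k^*$.

Taking $t=0$ gives $\pi_k'\to\pi_k$. By compactness, we may assume $\mu_k'\to\tilde\mu_k$ weakly for every $k$. The transforms are monotone and bounded by $e^{-\theta}$, so they converge uniformly on $[0,\infty)$. Therefore $L_{\tilde\mu_k}\circ\Lambda'\to\bar S_k$ uniformly. Since $\bar S_1(\tau)>0$, it follows that $\Lambda'$ converges uniformly to the baseline $\tilde\Lambda:=L_{\tilde\mu_1}^{-1}\circ\bar S_1$, and $L_{\tilde\mu_k}\circ\tilde\Lambda=\bar S_k$ for all $k$.

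By Theorem~\ref{thm:ident}, $\tilde\Lambda=c\Lambda$ and $Q_{\tilde\mu_k}=Q_{\mu_k}/c$. Since $\alpha'\to\alpha$ and the limiting quantiles are unique, $Q_{\mu_k'}(\alpha'/2)\to Q_{\mu_k}(\alpha/2)/c$, and likewise for the upper quantile. The factor $c$ cancels in~\eqref{eq:band}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
We may assume $\alpha\ge1/n$, since otherwise $w_n(\alpha)=1$ for large $n$ and the width is at most~$1$. For large $n$ we then have $\delta\le\zeta\le1$. Put $\kappa:=e_n+\zeta^{1/4}$, which tends to zero. Constants $C$ below do not depend on $n$ or $\alpha$.

\paragraph{Step 1: Most groups are nearly homogeneous.}
Define $z_k\in[1,B]$ by letting $e^{-\Lambda(\tau)z_k}$ be the point of $[e^{-B\Lambda(\tau)},e^{-\Lambda(\tau)}]$ nearest to the midpoint of bin $k$. Let $k(X)$ denote the group of $X$. Then $\E|Z-z_{k(X)}|\le C(e_n+1/K)\le C\kappa$.

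Call group $k$ \emph{good} if $\pi_k\ge\sqrt\zeta$ and $\E[|Z-z_k|\mid X\in D_k]\le\sqrt\kappa$. Markov's inequality and the bound $K\sqrt\zeta\le2\kappa$ give
\begin{equation}\label{eq:good}
\P\left[k(X)\text{ is good and }|Z-z_{k(X)}|\le\sqrt\kappa\right]\ge1-C\sqrt\kappa .
\end{equation}
On $\mathcal E$, inequality~\eqref{eq:near} at $0$ and at $t$ gives $\pi_k|L_{\mu_k'}(\Lambda'(t))-\bar S_k(t)|\le4\zeta$. For every $\theta\ge0$, the map $z\mapsto e^{-\theta z}$ is $1$-Lipschitz on $[1,\infty)$. So, for all candidates in $\mathcal C$ and all good $k$,
\begin{equation}\label{eq:eps}
\sup_{t\le\tau}\left|L_{\mu_k'}(\Lambda'(t))-e^{-\Lambda(t)z_k}\right|\le\epsilon:=5\sqrt\kappa .
\end{equation}

\paragraph{Step 2: The candidate transforms have no zeros in a large disc.}
Let $C_0$ be the constant of Lemma~\ref{lem:zeros}. Suppose that $R\ge1$, an integer $J$, and two good groups $k,l$ satisfy
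\begin{equation}\label{eq:cond}
J\ge2C_0R,\qquad\epsilon\le(2C_0R)^{-2J},\qquad\min_{1\le q\le12BR}\dist(qz_l/z_k,\mathbb Z)>e^{-J/2}.
\end{equation}
Fix a candidate in $\mathcal C$, on the event $\mathcal E$. Apply Lemma~\ref{lem:zeros} to the groups $(k,l)$ with radius $2R$. The last condition in~\eqref{eq:cond} forces $N_1=0$, so $L_{\mu_k'}$ has no zeros in $|\theta|<2R$. Now apply the lemma with radius $R$ to $(k,j)$, for any good group $j$. Here $N_1=0$, so $N_2\le e^{-J/2}<1$. Thus $L_{\mu_j'}$ has no zeros in $|\theta|<R$.

\paragraph{Step 3: The band is narrow on good groups.}
Since $\alpha'/2>\alpha/8$, Lemma~\ref{lem:conc} places both quantiles of $\mu_j'$ within $4\sqrt{B\log(8/\alpha)/R}$ of its mean. Its standard deviation is at most $2\sqrt{B/R}$. By the Lipschitz property and~\eqref{eq:eps}, both curves in~\eqref{eq:band} are within $6\sqrt{B\log(8/\alpha)/R}+\epsilon$ of $e^{-\Lambda(t)z_j}$, which does not depend on the candidate. Therefore, under~\eqref{eq:cond},
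\begin{equation}\label{eq:width}
\E\sup_{t\le\tau}\hat W(t)\le12\sqrt{B\log(8/\alpha)/R}+C\sqrt\kappa+\beta .
\end{equation}

\paragraph{Step 4: Choice of $R$ and $J$.}
Let $Z'$ be the risk of a second, independent individual. Let $\mathcal A(R,\eta)$ be the event that $\dist(qZ'/Z,\mathbb Z)\ge\eta$ for all $1\le q\le12BR$. If its probability exceeds twice the error term in~\eqref{eq:good}, some outcome lies in $\mathcal A(R,\eta)$ and satisfies the event in~\eqref{eq:good} for both individuals. Their groups $k,l$ are good, and $|z_l/z_k-Z'/Z|\le2B\sqrt\kappa$. The last condition in~\eqref{eq:cond} then holds provided that
\begin{equation}\label{eq:eta}
e^{-J/2}+24B^2R\sqrt\kappa<\eta .
\end{equation}

For (i), fix $R$ and put $q_0:=\lfloor12BR\rfloor$. If $\P[\mathcal A(R,\eta)]=0$ for all $\eta>0$, then $q_0!\,Z'/Z$ is almost surely an integer, and Fubini's theorem shows that $Z$ is lattice. So we can fix $\eta$ with $\P[\mathcal A(R,\eta)]>0$, and then fix $J\ge2C_0R$ with $e^{-J/2}<\eta$. All conditions hold for large $n$. In~\eqref{eq:width}, let $n\to\infty$ and then $R\to\infty$.

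For (ii), we have $\kappa\le n^{-a'}$ for some $a'>0$ and all large $n$. Take $R=c\log n/\log\log n$, $J=\lceil2C_0R\rceil$, and $\eta=(12BR)^{-s}/s$. By~\eqref{eq:dioph}, $\P[\mathcal A(R,\eta)]$ is bounded away from zero. Moreover, $(2C_0R)^{-2J}=n^{-4C_0c+o(1)}$, which exceeds $\epsilon$ if $c$ is small enough. Inequality~\eqref{eq:eta} holds for large $n$ because $\eta$ is only polynomially small in $R$. Now~\eqref{eq:width} and $\hat W\le1$ give the claim.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:lower}, Corollary~\ref{cor:iff}, and Proposition~\ref{prop:others}}

Each proof specifies a new baseline $\tilde\Lambda$ and replaces $r=r(x)$ by a random risk $\tilde Z$, generated from $x$ and a uniform variable $V$. Given $T>\tau$, the event time keeps its conditional law under $P$. Substituting $V=v(x)$ yields a law in the model, so Proposition~\ref{prop:mix} applies.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
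Write $r=qv$, where $v$ is the lattice step. Let $\tilde Z$ be the sum of $q$ independent copies of a variable $Y$ that is uniform on $[(1-\gamma/B)v,(1+\gamma/B)v]$. Then $\tilde Z\in[1,B]$ and $\E e^{-\theta\tilde Z}=e^{-r\psi(\theta)}$, where $\psi(\theta):=-v^{-1}\log\E e^{-\theta Y}$ is an increasing bijection of $[0,\infty)$. With $\tilde\Lambda:=\psi^{-1}\circ\Lambda$, the observed data have the same law as under $P$. Given $X$, the variable $\tilde Z$ has a density, so the second part of Proposition~\ref{prop:mix} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
A Gaussian perturbation with variance proportional to $r$ would preserve proportional hazards, but it is unbounded. We replace it by a bounded variable with the same low-order moments.

\paragraph{Step 1: The mixture.}
Let $m:=\lceil2\log n/\log\log n\rceil$, and let $\xi$ follow the $m$-point Gauss quadrature of the standard normal law. It is symmetric and has the normal moments up to order $2m-1$. Its support points are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{m-1}$, so $|\xi|\le2\sqrt m$. Put
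\[
\sigma:=\frac{\gamma}{2\sqrt{Bm}},\qquad\tilde Z:=r+\sigma\sqrt r\,\xi\in[1,B],\qquad\psi(\theta):=\theta-\frac{\sigma^2\theta^2}2 .
\]
Let $\Theta:=2\Lambda(\tau)$. For large $n$, $\psi$ is strictly increasing on $[0,\Theta]$ and $\psi(\Theta)\ge\Lambda(\tau)$. Then $\tilde\Lambda:=\psi^{-1}\circ\Lambda$ is a baseline with $\Lambda\le\tilde\Lambda\le\Theta$.

\paragraph{Step 2: The mixture is close to $P$.}
The entire function $D_r(\theta):=\E e^{-\theta\tilde Z}-e^{-r\psi(\theta)}$ vanishes to order $2m$ at $0$, by moment matching. On $|\theta|=m$ it is bounded by $e^{Cm}$, uniformly in $r$, because $\sigma^2m$ is constant. By the Schwarz lemma, for large $n$,
\[
|D_r(\theta)|\le e^{Cm}\{(\Theta+1)/m\}^{2m}\le n^{-2},\qquad|\theta|\le\Theta+1 .
\]
Cauchy's estimate gives $|D_r'|\le n^{-2}$ on $[0,\Theta]$. Given $X$, the survival functions under $\tilde P$ and $P$ differ by $D_r\circ\tilde\Lambda$ on $[0,\tau]$. Since $\tilde\Lambda$ is monotone, the two conditional laws of $T$ are within $(\Theta+1)n^{-2}$ in total variation. The two laws of the observed sample are therefore within $(\Theta+1)/n$.

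\paragraph{Step 3: The tails of $\xi$.}
We find $u\le2\sqrt m$ with
\begin{equation}\label{eq:tail}
\P[\xi\ge u]\ge1.8\,\alpha,\qquad u\ge c\sqrt{\min\{\log(1/\alpha),m\}} .
\end{equation}
If $1/64<\alpha\le1/4$, take $u=0.1$. By the method of moments, $\xi$ converges weakly to a standard normal variable, so $\P[\xi\ge u]\ge0.45$ for large $n$.

If $\alpha\le1/64$, let $j\ge1$ be the largest integer with $4^j\le1/(16\alpha)$ and $4j\le2m-1$, and take $u=\sqrt j/3$. The normal moments satisfy
\[
\E\xi^{2j}\ge j!\ge(j/e)^j,\qquad\frac{\E\xi^{4j}}{(\E\xi^{2j})^2}=\binom{4j}{2j}\Big/\binom{2j}j\le4^j .
\]
The Paley--Zygmund inequality gives $\P[\xi^{2j}\ge\E\xi^{2j}/2]\ge4^{-j-1}$. By symmetry, $\P[\xi\ge u]\ge4^{-j}/8\ge2\alpha$.

\paragraph{Conclusion.}
The two values $\exp\{-\tilde\Lambda(t)(r\pm\sigma\sqrt r\,u)\}$ differ by at least $w_0:=2\sigma u\Lambda(t)e^{-B\Theta}$. An interval narrower than $w_0$ misses all curves with $\xi\ge u$ or all curves with $\xi\le-u$. Under $\tilde P$, the test individual's $\xi$ is independent of the band and of $X_{n+1}$. Proposition~\ref{prop:mix} and~\eqref{eq:tail} therefore give $\tilde P[\hat W(t)<w_0]\le5/9$. By Step~2, $P[\hat W(t)<w_0]\le2/3$ for large $n$. Hence $\E_P\hat W(t)\ge w_0/3\ge c\,w_n(\alpha)$.
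\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
Necessity is Theorem~\ref{thm:lower}(i). For sufficiency, use half of the sample to regress the bounded variable $\I{\tilde T>\tau}/S_C(\tau\mid X)$ on $X$. Use a universally consistent estimator \citep{stone1977}, clipped to $[0,1]$. Then $e_n\to0$ in probability. Apply Theorem~\ref{thm:upper}(i) to the other half along subsequences on which $e_n\to0$ almost surely, and use dominated convergence.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:others}]
In each case we give a mixture with the same observed law as $P$, whose value at $t$ differs almost surely from that under $P$. The second part of Proposition~\ref{prop:mix} then applies. Signs are chosen by a fair coin, and $\sigma>0$ is a small constant.

(a) Let $\tilde Z=r+\Gamma_r$, where $\Gamma_r$ is gamma with shape $r$ and unit scale. Then $\E e^{-\theta\tilde Z}=e^{-r\psi(\theta)}$ with $\psi(\theta)=\theta+\log(1+\theta)$. Take $\tilde\Lambda=\psi^{-1}\circ\Lambda$.

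(b) Keep $\Lambda$ and let $\tilde Z=r\pm\sigma$. Give $C$ the cumulative hazard $(1\mp\sigma)\Lambda$ on $[0,\tau]$, and keep its conditional law beyond $\tau$. The total cumulative hazard is $(r+1)\Lambda$ for both signs. The probability that an exit before $\tau$ is an event averages to $r/(r+1)$ at every time, as under $P$.

(c) Fix $b\in(1,B)$ and let $a=b-\sigma>0$. The map $\psi(\theta):=\theta(1+a\theta)/(1+b\theta)$ is an increasing bijection of $[0,\infty)$. Let $z_-<b<z_+$ be the roots of $(z-b)(z-r)=r\sigma$; they lie in $[1,B]$ for small $\sigma$. Then
\[
\frac1{1+r\psi(\theta)}=\frac{1+b\theta}{(1+z_+\theta)(1+z_-\theta)}=\frac{p}{1+z_+\theta}+\frac{1-p}{1+z_-\theta},\qquad p:=\frac{z_+-b}{z_+-z_-}\in(0,1).
\]
Take $\tilde\Lambda=\psi^{-1}\circ\Lambda$, and let $\tilde Z$ equal $z_+$ with probability $p$ and $z_-$ otherwise.

(d) Take $\tilde Z=r\pm\sigma$ and $\tilde\Lambda(u)=\Lambda(u)+\log\cosh(\sigma u)$.

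(e) Take $\tilde Z=re^{\pm\sigma}$ and $e^{-\tilde\Lambda(u)}:=\sum_{j\ge0}(-u)^j/\{j!\cosh(j\sigma)\}$. As $\sigma\to0$, this series converges to $e^{-u}$ in $C^1[0,B\tau]$, so it is positive and strictly decreasing for small $\sigma$. Averaging term by term gives $\E e^{-\tilde\Lambda(u\tilde Z)}=e^{-ur}$.

In (c)--(e), the value under $P$ is a strict convex combination of two distinct values, so it differs from both.
\end{proof}

\subsection{Auxiliary Results}\label{app:aux}

Write $M(y,f):=\max_{|\theta|=y}|f(\theta)|$. We use the following classical facts.
\begin{enumerate}[label=\textit{(F\arabic*)}]
\item\label{f:polya} There is $c>0$ such that $M(y,f\circ g)\ge M(cM(y/2,g),f)$ for entire $f,g$ with $g(0)=0$. If $f\circ g$ has finite order and $g$ is transcendental, then $f$ has order zero \citep{polya1926}.
\item\label{f:wiman} A nonconstant entire function $f$ of order below $1/2$ satisfies $\limsup_{y\to\infty}\min_{|\theta|=y}|f(\theta)|=\infty$ \citep[Chapter~3]{boas1954}.
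\item\label{f:pl} An entire function $f$ with $\log M(y,f)=o(y)$ that is bounded on a line is constant \citep[Chapter~6]{boas1954}.
\item\label{f:min} There is an absolute constant $A$ such that, for every entire $h$ with $h(0)=1$ and every $R>0$, some $s\in[R,2R]$ satisfies $\min_{|\theta|=s}\log|h(\theta)|\ge-A\log M(4eR,h)$ \citep[Chapter~I, Theorem~11]{levin1980}.
\item\label{f:bern} A polynomial of degree at most $J$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2|y|+1)^J$ at each $y\in\C$ (Bernstein's inequality).
\item\label{f:cara} If $\sum_{j\ge1}c_j\theta^j$ is holomorphic with real part at most $A'$ on $|\theta|<R$, then $|c_j|\le2A'R^{-j}$ (Carath\'eodory's inequality).
\end{enumerate}

\subsubsection{Factorization of Laplace Transforms}

\begin{lemma}\label{lem:prime}
Let $\mu$ be a probability law with compact support in $(0,\infty)$. If $L_\mu=f\circ g$, where $f,g$ are entire, $f$ is transcendental, and $g(0)=0$, then $g(\theta)=c\theta$ for some $c\ne0$.
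\end{lemma}

\begin{proof}
The function $L_\mu$ is nonconstant, satisfies $|L_\mu(\theta)|\le e^{b|\theta|}$ for some $b$, and is bounded on every half-plane $\re\theta\ge x$.

Suppose $g$ is transcendental. By \ref{f:polya}, $f$ has order zero. The set $g(i\mathbb{R})$ is connected and $f$ is bounded on it, so by \ref{f:wiman} this set is bounded. Since $f$ is transcendental, for each $N$ we have $M(y,f)\ge y^N$ for large $y$. Then \ref{f:polya} gives $\{cM(y/2,g)\}^N\le e^{by}$ for large $y$. As $N$ is arbitrary, $\log M(y,g)=o(y)$. By \ref{f:pl}, $g$ is constant, a contradiction.

So $g$ is a nonconstant polynomial. If its degree is at least two, the average $\theta_0$ of the roots of $g(\theta)=y$ does not depend on $y$. For every $y$, some root then has $\re\theta\ge\re\theta_0$. Thus $g$ maps this half-plane onto $\C$, and $f$ is bounded, again a contradiction.
\end{proof}

\subsubsection{Counting Zeros from Approximately Proportional Hazards}

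\begin{lemma}\label{lem:zeros}
Let $\Lambda,\Lambda'$ be baselines, let $L_1,L_2$ be Laplace transforms of laws $\nu_1,\nu_2$ on $[1,B]$, and let $z_1,z_2\in[1,B]$. Suppose
\[
\sup_{t\le\tau}\left|L_k(\Lambda'(t))-e^{-\Lambda(t)z_k}\right|\le\epsilon,\qquad k=1,2 .
\]
There is $C_0$, depending only on $B$ and $\Lambda(\tau)$, with the following property. If $R\ge1$, $J\ge C_0R$ is an integer, and $0<\epsilon\le(C_0R)^{-2J}$, then for some $s\in[R,2R]$ the numbers $N_k$ of zeros of $L_k$ in $|\theta|<s$, counted with multiplicity, satisfy
\[
N_1\le6BR,\qquad|N_2-\rho N_1|\le e^{-J/2},\qquad\text{where }\rho:=z_2/z_1 .
\]
\end{lemma}

\begin{proof}
Constants $C$ depend only on $B$ and $\Lambda(\tau)$. By taking $C_0$ large, we may assume that $\epsilon$ is below any given positive constant of this kind. Consider the entire function
\[
G(\theta):=L_2'(\theta)L_1(\theta)-\rho L_1'(\theta)L_2(\theta)=\iint(\rho y_1-y_2)e^{-\theta(y_1+y_2)}\,\nu_1(dy_1)\,\nu_2(dy_2).
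\]

\paragraph{Step 1: $G$ is small on an interval.}
We have $e^{-B\Lambda'(\tau)}\le e^{-\Lambda(\tau)}+\epsilon\le e^{-\Lambda(\tau)/2}$. So $\Lambda'$ takes every value in $[0,\theta_0]$, where $\theta_0:=\min\{1,\Lambda(\tau)/(2B)\}$. If $\theta=\Lambda'(t)$ lies in this interval, then $L_k(\theta)\ge e^{-B}$, and hence $|\log L_k(\theta)+\Lambda(t)z_k|\le C\epsilon$.

The function $u:=\log L_2-\rho\log L_1$ therefore satisfies $|u|\le C\epsilon$ on $[0,\theta_0]$. Each $(\log L_k)''$ is the variance of a law on $[1,B]$, so $|u''|\le2B^3$. Taylor's formula with step $\sqrt\epsilon$ gives $|u'|\le C\sqrt\epsilon$. Since $G=u'L_1L_2$, we obtain $|G|\le C\sqrt\epsilon$ on $[0,\theta_0]$.

\paragraph{Step 2: $G$ is small on a disc.}
The $j$-th Taylor coefficient of $G$ is at most $B^2(2B)^j/j!$ in modulus. Let $G_J$ be the Taylor polynomial of degree $J-1$. Whenever $2eB|\theta|\le J/2$,
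\[
|G(\theta)-G_J(\theta)|\le2B^2(2eB|\theta|/J)^J .
\]
By \ref{f:bern}, the maximum of $|G_J|$ on $|\theta|\le2R$ is at most $(11R/\theta_0)^J$ times its maximum on $[0,\theta_0]$. So, for $|\theta|\le2R$ and $C_0$ large enough,
\begin{align*}
|G(\theta)|&\le2B^2\Big(\frac{4eBR}J\Big)^J+\Big(\frac{11R}{\theta_0}\Big)^J\Big\{C\sqrt\epsilon+2B^2\Big(\frac{2eB\theta_0}J\Big)^J\Big\}\\
&\le4B^2\Big(\frac{22eB}{C_0}\Big)^J+C\Big(\frac{11}{\theta_0C_0}\Big)^J\le e^{-J}.
\end{align*}

\paragraph{Step 3: The argument principle.}
We have $L_k(0)=1$ and $|L_k(\theta)|\le e^{B|\theta|}$. By \ref{f:min}, there is $s\in[R,2R]$ such that $|L_1L_2|\ge e^{-CR}$ on $|\theta|=s$. For $C_0$ large enough,
\[
|N_2-\rho N_1|=\left|\frac1{2\pi i}\oint_{|\theta|=s}\frac{G(\theta)}{L_1(\theta)L_2(\theta)}\,d\theta\right|\le2R\,e^{CR-J}\le e^{-J/2}.
\]
Finally, Jensen's formula gives $N_1\le\log M(2eR,L_1)\le6BR$.
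\end{proof}

\subsubsection{Concentration from a Zero-Free Disc}

\begin{lemma}\label{lem:conc}
Let $Y\in[1,B]$ have law $\mu$, and suppose $L_\mu$ has no zeros in $|\theta|<R$. Then $\operatorname{Var}(Y)\le4B/R$ and, for all $u>0$,
\[
\max\left\{\P[Y-\E Y\ge u],\ \P[Y-\E Y\le-u]\right\}\le e^{-Ru^2/(16B)} .
\]
\end{lemma}

\begin{proof}
On the disc, $\log L_\mu(\theta)=\sum_{j\ge1}c_j\theta^j$ is holomorphic with real part at most $BR$. By \ref{f:cara}, $|c_j|\le2BR^{1-j}$. Here $c_1=-\E Y$ and $2c_2=\operatorname{Var}(Y)$, which gives the first claim. For real $|\theta|\le R/2$,
\[
\log\E e^{-\theta(Y-\E Y)}=\sum_{j\ge2}c_j\theta^j\le\frac{4B\theta^2}R .
\]
For $u\le B$, apply Markov's inequality with $|\theta|=uR/(8B)$. For $u>B$, both probabilities vanish.
\end{proof}

\end{document}
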